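# SHARP BOUNDS FOR THE EFFECT OF THE PARAMETER ON THE CONVERGENCE BALL OF A CONTINUATION METHOD IN COMPLEX BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how far the convergence ball of the Chebyshev–super-Halley continuation method can be enlarged by the choice of its parameter α. For a holomorphic operator on an open convex subset of a complex Banach space, let r(α) be the true convergence radius at a regular zero. If r ≥ R on a subset of [0,1] of measure m > 0, then r ≥ R√m/(1+√(1−m)) on all of [0,1]. Moreover, the mean of r over [0,1] is at most 1+√2 times its infimum. Polynomial systems of degree at most four show that both constants are best possible. In one complex unknown the radii for α ∈ [0,1] agree up to an absolute factor, whereas in two unknowns their ratio is unbounded. The bounds fail for real smooth operators.

*2010 Mathematics Subject Classification:* 65J15, 65H10, 31A15.

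*Key words and phrases:* Continuation method, convergence ball, majorant conditions, logarithmic potential, Remez inequality.

## 1. Introduction

Let $F$ map an open convex subset $\mathbb D$ of a Banach space $\mathbb W_1$ into a Banach space $\mathbb W_2$. Let $\tau$ be a solution of

$$F(w)=0 \tag{1}$$

which is *regular*, meaning that $F'(\tau)$ is invertible. A local convergence theorem supplies a ball about $\tau$ from which an iterative method is sure to converge. When the method contains a free parameter, one wants to know how much larger this ball can be made by choosing the parameter well.

Write $u(w)=F'(w)^{-1}F(w)$ for the Newton correction, and put $\mathcal L_F(w)=F'(w)^{-1}F''(w)u(w)$. The Chebyshev and super-Halley methods, both of order three, iterate the maps

$$A_0(w)=w-u-\tfrac12\mathcal L_Fu,\qquad A_1(w)=w-u-\tfrac12\mathcal L_F(I-\mathcal L_F)^{-1}u .$$

The continuation method iterates $A_\alpha=(1-\alpha)A_0+\alpha A_1$, that is,

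$$w_{n+1}=A_\alpha(w_n),\qquad A_\alpha(w)=w-u-\tfrac12\mathcal L_Fu-\tfrac\alpha2\,\mathcal L_F^2(I-\mathcal L_F)^{-1}u. \tag{2}$$

The semilocal convergence of such continuation methods was studied by Ezquerro, Gutiérrez and Hernández [6] and by Prashanth and Gupta [13]. Nisha, Parida and Kumari [11] gave a local radius $\wp_*(\alpha)$ for (2) under majorant conditions on $F''$. In their examples it changes by less than two percent as $\alpha$ runs through $[0,1]$. For the related Euler–Halley family, Huang and Ma [8] compared the optimal radii of a generalized Lipschitz class for different parameters, and found them exactly for nonpositive parameters. Argyros and George [1, 2] enlarged these radii under refined hypotheses. All these radii are guarantees for a class of operators, so they do not limit what a change of parameter can achieve for an individual equation. Dynamical studies such as [5] describe the true basins, but for particular scalar polynomials.

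Here we study the true radius $r_F(\alpha)$, which no improvement of the theorem of [11] can exceed. For holomorphic $F$ we prove that, unless $r_F\equiv\infty$, the function $-2\log r_F$ is a logarithmic potential of mass at most one plus a constant. In infinite dimension a polar set of parameters is excepted. Conversely, every such function is a limit of those arising from polynomial systems. This yields sharp lower bounds for the radius of each member of the family in terms of the others. In particular, a gain by a factor $K\ge1$ over a given member with finite radius is possible only on a set of parameters of measure at most

$$\frac{4K^2}{(1+K^2)^2},$$

and this number cannot be lowered. We know of no earlier bounds of this kind for the method.

The use of potential theory in the parameter comes from holomorphic dynamics. Pérez-Marco [12], developing an idea of Ilyashenko, applied Bernstein's lemma to linearizing series in polynomial families; see also [4]. Plurisubharmonic functions were used for superattracting basins in [9]. Our contribution is to obtain such bounds for the convergence ball of (2), where the iteration has poles and acts in a Banach space, and to construct equations for which they are sharp.

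Section 2 collects definitions and tools. Section 3 proves the bounds and their sharpness and treats special cases. Remarks and examples follow in Section 4, and conclusions in Section 5.

The open ball with center $w$ and radius $a$ is written $B(w,a)$. The spaces $\mathbb C^d$ and $\mathbb R^d$ carry the max norm.

## 2. Preliminaries

Except in Example 4.4, the spaces are complex, $F$ is holomorphic, and $\alpha$ may be complex. Over complex scalars, holomorphy is just Fréchet differentiability.

Let $\mathbb D_0$ be the open set of $w\in\mathbb D$ at which $F'(w)$ and $I-\mathcal L_F(w)$ are invertible. We regard (2) as defined on $\mathbb D_0$ for every $\alpha$, including $\alpha=0$. Let $\Omega$ be the set of pairs $(\alpha,w_0)$ for which all $w_n$ lie in $\mathbb D_0$ and $w_n\to\tau$. For a unit vector $e$ put

$$r_{F,e}(\alpha)=\sup\{r:\ (\alpha,\tau+\zeta e)\in\Omega\ \text{ whenever }|\zeta|<r\},\qquad r_F(\alpha)=\inf_{\|e\|=1}r_{F,e}(\alpha).$$

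Thus $B(\tau,r_F(\alpha))$ is the largest open ball about $\tau$ from which the method converges to $\tau$. The iterates need not stay in this ball, and the radius may be infinite.

The next two lemmas hold, with the same proofs, for real $C^2$ operators and real $\alpha,\zeta$.

**LEMMA 2.1.** *There is $\delta>0$ such that $(1+|\alpha|)\|w-\tau\|^2<\delta^2$ implies $w\in\mathbb D_0$ and $\|A_\alpha(w)-\tau\|\le\frac12\|w-\tau\|$. The set $\Omega$ is open.*

*Proof.* With $h=w-\tau$ we have $u=h+O(\|h\|^2)$ and $\mathcal L_F=O(\|h\|)$. Hence, on a neighborhood of $\tau$ contained in $\mathbb D_0$,

$$\|A_\alpha(w)-\tau\|\le C\big(\|h\|^2+|\alpha|\,\|h\|^3\big),$$

with $C$ independent of $\alpha$. This gives the first claim. A pair lies in $\Omega$ exactly when some iterate is defined and satisfies $(1+|\alpha|)\|w_n-\tau\|^2<\delta^2$, which is an open condition. □

**LEMMA 2.2.** *Let $\dim\mathbb W_1<\infty$, $\tau=0$ and $\|e\|=1$. There are invertible linear maps $\Lambda_\eta$, $0<\eta\le1$, such that $F_\eta=F\circ\Lambda_\eta$ has the following properties.*

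(i) *If $E$ is compact and $r_{F,e}>R$ on $E$, then $r_{F_\eta}\ge R$ on $E$ for all small $\eta$.*

(ii) *As $\eta\downarrow0$, the function $r_{F_\eta}$ increases pointwise to $r_{F,e}$.*

*Proof.* Let $\Pi$ be a projection of norm one onto the line spanned by $e$, and put $\Lambda_\eta=\Pi+\eta(I-\Pi)$. By (2), $\Lambda_\eta$ carries the iteration for $F_\eta$ started at $w$ to the iteration for $F$ started at $\Lambda_\eta w$.

In (i), the set $E\times\{\zeta e:|\zeta|\le R\}$ is a compact subset of the open set $\Omega$. Hence $E\times\Lambda_\eta B(0,R)\subset\Omega$ for small $\eta$.

Since $\|\Lambda_\eta\|\le1$ and $\Lambda_{\eta\eta'}=\Lambda_\eta\Lambda_{\eta'}$, the sets $\Lambda_\eta B(0,R)$ shrink as $\eta$ decreases. This gives monotonicity. Since $\Lambda_\eta e=e$, we have $r_{F_\eta}\le r_{F,e}$. Applying (i) to single points now proves (ii). □

Let $\mathcal S$ be the class of subharmonic functions $v\not\equiv-\infty$ on $\mathbb C$ for which $v(\alpha)-\log(1+|\alpha|)$ is bounded above. Define

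$$\kappa(m)=\frac{\sqrt m}{1+\sqrt{1-m}},\qquad 0<m\le1 .$$

We use four classical facts.

**(P₁)** (Hartogs.) Let $V\subset\mathbb C^2$ be open and contain $\mathbb C\times\{0\}$. Suppose that $V$ carries a continuous plurisubharmonic function with compact sublevel sets. Let $R(\alpha)$ be the largest $R$ with $\{\alpha\}\times\{|\zeta|<R\}\subset V$. Then $-\log R$ is subharmonic or identically $-\infty$. This follows from [7, Theorem 2.6.7] by using the norms $\max(k|\alpha|,|\zeta|)$ and letting $k\to\infty$.

**(P₂)** (Brelot–Cartan [14, Theorem 3.4.2].) If the supremum $v$ of a family of subharmonic functions is locally bounded above, then its upper semicontinuous regularization is subharmonic and equals $v$ outside a Borel polar set. Such a set meets $\mathbb R$ in a set of Lebesgue measure zero.

**(P₃)** ([10, Theorem 5.1.7].) Let $E\subset[0,1]$ be compact and of positive logarithmic capacity, as is the case when it has positive measure. Then

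$$g_E(\beta):=\sup\{v(\beta):v\in\mathcal S,\ v\le0\text{ on }E\}=\sup_p\frac{\log|p(\beta)|}{\deg p}<\infty,$$

where $p$ runs over the nonconstant polynomials with $|p|\le1$ on $E$. Off $E$, this is the Green function with pole at infinity.

**(P₄)** (Remez [3, Theorem 5.1.1].) If $p$ has degree at most $N$ and $|p|\le1$ on a subset of $[0,1]$ of measure $m>0$, then $|p|\le T_N(2/m-1)$ on $[0,1]$. Here $T_N$ is the Chebyshev polynomial. The case of complex coefficients follows by taking real parts of unimodular multiples of $p$.

Since $T_N(t)\le(t+\sqrt{t^2-1})^N$ for $t\ge1$, the last two facts give, for compact $E\subset[0,1]$ of measure $m>0$,

$$g_E(\beta)\le-2\log\kappa(m),\qquad\beta\in[0,1]. \tag{3}$$

**LEMMA 2.3.** *Let $v\in\mathcal S$.*

(i) *The function $v$ is a limit in $L^1_{\rm loc}(\mathbb C)$ of functions $(\deg p)^{-1}\log|p|$, where the $p$ are nonconstant polynomials.*

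(ii) *For every $\beta\in[0,1]$,*

$$\int_0^1\exp(-v(\alpha)/2)\,d\alpha\le(1+\sqrt2)\exp(-v(\beta)/2).$$

*Proof.* We first recall the classical representation of $v$. Put

$$k(\alpha,a)=\log\frac{|\alpha-a|}{\sqrt{1+|a|^2}},\qquad k(\alpha,\infty)=0 .$$

By Jensen's formula, the Riesz measure $\mu$ of $v$ has mass at most one. Place the missing mass at $\infty$. The subharmonic functions $v$ and $\int k(\cdot,a)\,d\mu(a)$ differ by a harmonic function. Both are bounded above by $\log(1+|\alpha|)+O(1)$, and their circular means are nondecreasing. So the mean modulus of their difference on $|\alpha|=R$ is $O(\log R)$, and the difference is constant:

$$v(\alpha)=c+\int_{\widehat{\mathbb C}}k(\alpha,a)\,d\mu(a),\qquad\mu(\widehat{\mathbb C})=1. \tag{4}$$

The map $a\mapsto k(\cdot,a)$ is continuous from the Riemann sphere into $L^1$ of any disc. Approximating $\mu$ by finitely many atoms in $\mathbb C$ with rational weights proves (i).

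For (ii) we may assume $v(\beta)>-\infty$. Formula (4), Jensen's inequality and Tonelli's theorem give

$$\int_0^1\exp\frac{v(\beta)-v(\alpha)}2\,d\alpha\le\int J(a)\,d\mu(a),\qquad J(a)=\int_0^1\Big|\frac{\beta-a}{\alpha-a}\Big|^{1/2}d\alpha,$$

where $J(\infty)=1$. The function $J$ is continuous on the sphere and subharmonic off $[0,1]$, so it attains its maximum on $[0,1]$. For $a\in[0,1]$ write $\max(a,1-a)=\cos^2\theta$ with $0\le\theta\le\pi/4$. Then

$$J(a)=2|\beta-a|^{1/2}\big(\sqrt a+\sqrt{1-a}\big)\le1+\cos2\theta+\sin2\theta\le1+\sqrt2. \tag{5}$$

This proves (ii). □

Equality holds throughout (5) for $\beta=0$ and $a=(2+\sqrt2)/4$.

## 3. Local convergence results for the continuation method

We need three lemmas. The first restricts the possible radii, and the other two produce the extremal equations.

**LEMMA 3.1.** *For each unit vector $e$, the function $v_e=-2\log r_{F,e}$ is subharmonic or identically $-\infty$, and*

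$$v_e(\alpha)\le\log(1+|\alpha|)-2\log\delta. \tag{6}$$

*Proof.* Inequality (6) follows from Lemma 2.1. On $\mathbb D_0$ define the continuous function

$$\Psi(w)=\frac1{\operatorname{dist}(w,\mathbb W_1\setminus\mathbb D)}+\|F'(w)^{-1}\|+\|(I-\mathcal L_F(w))^{-1}\|,$$

omitting the first term if $\mathbb D=\mathbb W_1$. The distance is concave on the convex set $\mathbb D$, so its reciprocal is convex. The other two terms are norms of holomorphic maps. Hence the composition of $\Psi$ with a holomorphic map is plurisubharmonic.

A limit of invertible operators with uniformly bounded inverses is invertible. Therefore, if $\Psi$ is bounded along a convergent sequence in $\mathbb D_0$, the limit of that sequence lies in $\mathbb D_0$.

Start the iteration at $w_0=\tau+\zeta e$. Let $U_n\subset\mathbb C^2$ be the open set of $(\alpha,\zeta)$ for which $w_0,\dots,w_n$ lie in $\mathbb D_0$. These iterates are holomorphic on $U_n$, so

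$$\psi_n=|\alpha|^2+|\zeta|^2+\sum_{j=0}^n\Psi(w_j)$$

is continuous and plurisubharmonic there. Its sublevel sets are compact. Indeed, they are bounded, and the preceding paragraph shows successively that a limit point of one of them lies in $U_0,U_1,\dots,U_n$.

The function $\theta_n=(1+|\alpha|)\|w_n-\tau\|^2$ is plurisubharmonic, because its logarithm is. On

$$V_n=\{(\alpha,\zeta)\in U_n:\theta_n<\delta^2\},$$

the function $\psi_n+(\delta^2-\theta_n)^{-1}$ is therefore continuous and plurisubharmonic, with compact sublevel sets. Also $V_n\supset\mathbb C\times\{0\}$. Thus (P₁) applies to the radius $R_n(\alpha)$ of $V_n$.

By Lemma 2.1, the sets $V_n$ increase and their union is $\{(\alpha,\zeta):(\alpha,\tau+\zeta e)\in\Omega\}$. Closed discs are compact, so $R_n\uparrow r_{F,e}$. Hence $v_e$ is a decreasing limit of functions that are subharmonic or identically $-\infty$, and the lemma follows. □

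The next lemma embeds a prescribed pencil of homogeneous cubic maps into the continuation method of a single polynomial system.

**LEMMA 3.2.** *Let $Q:\mathbb C^N\to\mathbb C^k$ be a homogeneous quadratic map, and let $B_0,B_1:\mathbb C^k\times\mathbb C^N\to\mathbb C^N$ be bilinear. Put*

$$C_\alpha(z)=(1-\alpha)B_0(Q(z),z)+\alpha B_1(Q(z),z).$$

*Write points of $\mathbb C^{3(N+k)}$ as $(x_j,q_j)_{j\in\mathbb Z/3}$, with $x_j\in\mathbb C^N$ and $q_j\in\mathbb C^k$. Let $\iota_j(z)$ be the point with $x_j=z$ and all other blocks zero. There is a polynomial self-map $F$ of this space, of degree at most four, with $F(0)=0$ and $F'(0)=I$, such that*

$$\iota_j(z)\in\mathbb D_0,\qquad A_\alpha(\iota_j(z))=\iota_{j+1}(C_\alpha(z))\qquad\text{for all }j,z,\alpha. \tag{7}$$

*Proof.* Put $B=B_0-B_1$ and

$$\xi_j=x_j-(B_0+B_1)(q_{j-1},x_{j-1}).$$

Define the blocks of $F$ by

$$F_{q_j}=q_j-Q(\xi_j),\qquad F_{x_{j+1}}=x_{j+1}-B(q_j,\xi_j)-C_1(x_j). \tag{8}$$

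By cyclic symmetry it suffices to treat $w=\iota_0(z)$. We write $Q(\cdot,\cdot)$ for the symmetric bilinear form of $Q$. A triple will list the blocks $(x_0,q_0,x_1)$ of a vector whose other blocks vanish.

At $w$ we have $\xi_0=z$, $\xi_1=\xi_2=0$, and

$$\xi_0'h=h_{x_0},\qquad\xi_1'h=h_{x_1}-(B_0+B_1)(h_{q_0},z),\qquad\xi_2'h=h_{x_2}.$$

Hence $F(w)=(z,-Q(z),-C_1(z))$ and

$$F'(w)h=h-\big(0,\ 2Q(z,h_{x_0}),\ B(h_{q_0},z)+C_1'(z)h_{x_0}\big).$$

This operator is triangular with unit diagonal. Using $B(Q(z),z)=C_0(z)-C_1(z)$ and $C_1'(z)z=3C_1(z)$, we obtain

$$u=\big(z,\ Q(z),\ C_0(z)+C_1(z)\big).$$

It follows that $\xi_1'u=0$, which is the purpose of the correction term in $\xi_j$. Also $\xi_2'u=0$, $u_{q_1}=u_{q_2}=0$ and $\xi_0''(u,h)=0$. Consequently the terms of (8) with $j=1,2$ contribute nothing to $F''(w)(u,h)$, and

$$F''(w)(u,h)=-\big(0,\ 2Q(z,h_{x_0}),\ B(Q(z),h_{x_0})+B(h_{q_0},z)+2C_1'(z)h_{x_0}\big).$$

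Applying $F'(w)^{-1}$ gives

$$\mathcal L_Fh=-\big(0,\ 2Q(z,h_{x_0}),\ 2B(Q(z,h_{x_0}),z)+B(Q(z),h_{x_0})+B(h_{q_0},z)+2C_1'(z)h_{x_0}\big).$$

Thus $\mathcal L_F^3=0$, so $w\in\mathbb D_0$. Moreover,

$$\mathcal L_Fu=\big(0,-2Q(z),-4C_0(z)-2C_1(z)\big),\qquad\mathcal L_F^2u=\big(0,0,2C_0(z)-2C_1(z)\big).$$

Substitution in (2) gives $A_\alpha(w)=\big(0,0,(1-\alpha)C_0(z)+\alpha C_1(z)\big)$. □

**LEMMA 3.3.** *There are polynomial systems $F$ of degree at most four, with a regular zero at $0$, and unit vectors $e$ as follows.*

(i) *Given a polynomial $p$ of degree $N\ge1$, the system has $6N$ unknowns and $r_{F,e}(\alpha)=|p(\alpha)|^{-1/(2N)}$ for all $\alpha\in\mathbb C$.*

(ii) *Given $m\in(0,1]$, the system has $12$ unknowns, $r_{F,e}=1$ on $[0,m]$, and $r_{F,e}(1)=\kappa(m)$.*

*Proof.* In both parts we use Lemma 3.2 with $k=N$, $Q(z)=(z_1^2,\dots,z_N^2)$ and $e=\iota_0(\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. By (7), we must decide when the iterates $z^{(n)}$ of $\zeta\mathbf 1$ under $C_\alpha$ tend to zero.

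(i) Write $p(\alpha)=\prod_{i=1}^N\big(c(\alpha-a_i)\big)$, and take

$$C_\alpha(z)_i=c(\alpha-a_i)\,z_i^2z_{i+1},\qquad i\in\mathbb Z/N .$$

If $\alpha=a_i$, then coordinate $i$ vanishes from the first step on, coordinate $i-1$ from the second step on, and so forth. Hence $z^{(N)}=0$ and $r_{F,e}(\alpha)=\infty$.

Otherwise let $\zeta\ne0$ and $\ell_i=\log|c(\alpha-a_i)|$, and define $(Py)_i=(2y_i+y_{i+1})/3$. Taking logarithms coordinatewise gives

$$\log|z^{(n)}|=3^n\log|\zeta|\,\mathbf 1+\sum_{j<n}3^jP^j\ell .$$

The circulant matrix $P$ has eigenvalues $(2+\omega)/3$ with $\omega^N=1$. Those with $\omega\ne1$ have modulus less than one, so $P^j\ell\to N^{-1}\log|p(\alpha)|\,\mathbf 1$. Therefore, for every $i$,

$$3^{-n}\log|z_i^{(n)}|\longrightarrow\log|\zeta|+\frac1{2N}\log|p(\alpha)| .$$

The iterates tend to zero when this limit is negative and to infinity when it is positive. This proves (i).

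(ii) Take $N=2$, put $t=\alpha/m$, and let

$$C_\alpha(z)=\Big(z_1\big[(1-t)z_1^2-3tz_2^2\big],\ \ z_2\big[3(1-t)z_1^2-tz_2^2\big]\Big).$$

For $t\ne0,1$, the forms $\chi_\pm(z)=\sqrt{1-t}\,z_1\pm i\sqrt t\,z_2$ are linear coordinates. Expanding the cube shows that $\chi_\pm(C_\alpha(z))=\chi_\pm(z)^3$.

For $0<t<1$ we have $|\chi_\pm(\zeta\mathbf 1)|=|\zeta|$, so the radius is $1$. For $t=0,1$, direct iteration gives $\|z^{(n)}\|=3^n|\zeta|^{3^n}$, so the radius is again $1$. For $t>1$ we have $\max_\pm|\chi_\pm(\zeta\mathbf 1)|=(\sqrt t+\sqrt{t-1})|\zeta|$, and hence

$$r_{F,e}(\alpha)=\big(\sqrt t+\sqrt{t-1}\big)^{-1}. \tag{9}$$

At $t=1/m$ this equals $\kappa(m)$. □

We can now prove the lower bounds.

**THEOREM 3.4.** *Let $F$ be holomorphic on an open convex subset of a complex Banach space, with a regular zero $\tau$. Either $r_F\equiv\infty$, or $-2\log r_F$ agrees outside a polar set with a function in $\mathcal S$. In finite dimension the exceptional set is empty. For every $\beta\in[0,1]$ and $R>0$ the following hold.*

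(i) *If $r_F\ge R$ on a compact set $E\subset[0,1]$ of positive capacity, then*

$$r_F(\beta)\ge R\exp(-g_E(\beta)/2).$$

(ii) *If $r_F\ge R$ on a subset of $[0,1]$ of measure $m>0$, then*

$$r_F(\beta)\ge\frac{\sqrt m}{1+\sqrt{1-m}}\,R .$$

(iii) *We have*

$$r_F(\beta)\ge(\sqrt2-1)\int_0^1r_F(\alpha)\,d\alpha .$$

*Proof.* We have $-2\log r_F=\sup_ev_e$, and the bound (6) is uniform in $e$. The first assertion follows from Lemma 3.1 and (P₂). In particular, $r_F$ is Lebesgue measurable on $[0,1]$. In finite dimension closed balls are compact, and $\Omega$ is open, so $r_F$ is lower semicontinuous. Then $-2\log r_F$ equals its regularization everywhere.

Fix a unit vector $e$. It suffices to prove each inequality with $r_{F,e}(\beta)$ on the left, since we may then take the infimum over $e$. We may assume that $v_e\in\mathcal S$.

In (i), $v_e+2\log R\le0$ on $E$. Hence $v_e(\beta)+2\log R\le g_E(\beta)$, which is the claim. For (ii), apply (i) and (3) to compact subsets whose measures tend to $m$. For (iii), use $r_F\le r_{F,e}=\exp(-v_e/2)$ and Lemma 2.3(ii). □

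None of these bounds can be improved.

**THEOREM 3.5.** *Let $0<\varepsilon<1$. Below, $F$ and $F_n$ denote polynomial self-maps of spaces $\mathbb C^d$, of degree at most four, with a regular zero at $0$.*

(i) *For each compact $E\subset[0,1]$ of positive capacity and each $\beta\in[0,1]$, there are $d$ and $F$ with*

$$r_F\ge1-\varepsilon\ \text{ on }E,\qquad r_F(\beta)\le\exp(-g_E(\beta)/2)+\varepsilon .$$

(ii) *For each $m\in(0,1]$ there is $F$ with $d=12$ and*

$$r_F\ge1-\varepsilon\ \text{ on }[0,m],\qquad r_F(1)\le\kappa(m).$$

(iii) *There is $F$ with $d=6$, $r_F(0)\le1$ and $\int_0^1r_F\,d\alpha\ge1+\sqrt2-\varepsilon$.*

(iv) *Every $v\in\mathcal S$ is the limit in $L^1_{\rm loc}(\mathbb C)$ of a sequence $-2\log r_{F_n}$, where $d$ may depend on $n$.*

*Proof.* (i) By (P₃), choose $p$ of degree $N$ with $|p|\le1$ on $E$ and

$$|p(\beta)|^{-1/(2N)}\le\exp(-g_E(\beta)/2)+\varepsilon.$$

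Apply Lemma 2.2 to the system of Lemma 3.3(i).

(ii) Apply Lemma 2.2 to the system of Lemma 3.3(ii).

(iii) In Lemma 3.3(i) take $p(\alpha)=1-\alpha/a$ with $a=(2+\sqrt2)/4$. Then $r_{F,e}(0)=1$, and the equality case of (5) gives $\int_0^1r_{F,e}\,d\alpha=1+\sqrt2$. Now use Lemma 2.2(ii) and monotone convergence.

(iv) For the system of Lemma 3.3(i), the functions $-2\log r_{F_\eta}$ are locally bounded above and decrease to $N^{-1}\log|p|$. They therefore converge to it in $L^1_{\rm loc}$. Lemma 2.3(i) and a diagonal choice finish the proof. □

### 3.1. Special cases and applications

We first express Theorem 3.4 as a limit on what the parameter can achieve.

**COROLLARY 3.6.** *Let $F$ be as in Theorem 3.4.*

(i) *Let $\beta\in[0,1]$, $r_F(\beta)<\infty$ and $K\ge1$. Then*

$$\operatorname{meas}\{\alpha\in[0,1]:r_F(\alpha)\ge Kr_F(\beta)\}\le\frac{4K^2}{(1+K^2)^2}.$$

*For $\beta=1$ the bound is best possible, already on $\mathbb C^{12}$.*

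(ii) *If $r_F=\infty$ on a compact subset of $[0,1]$ of positive capacity, then $r_F=\infty$ on all of $[0,1]$.*

*Proof.* If the measure in (i) is $m>0$, then Theorem 3.4(ii) gives $\kappa(m)\le1/K$. The function $\kappa$ is increasing, with inverse $s\mapsto4s^2/(1+s^2)^2$, which gives the bound. For any smaller $m>0$ we have $K\kappa(m)<1$. Theorem 3.5(ii) then provides a system for which the set contains $[0,m]$. For (ii), let $R\to\infty$ in Theorem 3.4(i). □

### 3.2. Majorant conditions

The hypotheses of [11] include $\|F'(\tau)^{-1}F''(\tau)\|\le f''(0)$ and

$$\|F'(\tau)^{-1}[F''(\tilde w)-F''(w)]\|\le f''(\|\tilde w-w\|+\|w-\tau\|)-f''(\|w-\tau\|), \tag{10}$$

together with a centered version of (10) for a second function $f_*$.

A polynomial system of degree at most four with a regular zero at $0$ satisfies, for large $b$,

$$\|F'(0)^{-1}F''(0)\|\le b,\qquad\|F'(0)^{-1}F'''(w)\|\le2b(1+\|w\|).$$

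Integration along segments gives (10) on the whole space, with $f=f_*$, $f'(0)=-1$ and $f''(\zeta)=b(1+\zeta)^2$. Smale's constant $\gamma$ is also finite. Thus the systems of Theorem 3.5 lie within the setting of [11], with majorants that depend on the system.

Corollary 3.6 limits every refinement of that theory over $\mathbb C$. Suppose that $r_F(\beta)\le C\wp_*(\beta)$ for one parameter $\beta\in[0,1]$. Then no argument can establish the radius $KC\wp_*(\beta)$ for this operator on a subset of $[0,1]$ of measure greater than $4K^2/(1+K^2)^2$.

### 3.3. One and two unknowns

Arbitrarily large gains first occur for systems of two equations.

**THEOREM 3.7.** (i) *There is an absolute constant $c>0$ such that $r_F(\beta)\ge c\,r_F(\alpha)$ for all $\alpha,\beta\in[0,1]$ and every scalar holomorphic function $F$ of one variable with a regular zero.*

(ii) *For distinct $a,\beta\in[0,1]$ and any $K>0$, there is a cubic system on $\mathbb C^2$ with a regular zero such that $r_F(\beta)<\infty$ and $r_F(a)\ge Kr_F(\beta)$.*

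*Proof.* (i) By translation and dilation, it suffices to show that $\tau=0$ and $r_F(\alpha)\ge1$ imply $r_F(\beta)\ge c$. On the unit disc the function $\sigma=u'=1-\mathcal L_F$ is holomorphic and has no zeros, and $\sigma(0)=1$. By (2),

$$w-A_\alpha(w)=\frac{u\,P(\sigma)}{2\sigma},\qquad P(s)=\alpha+(3-2\alpha)s-(1-\alpha)s^2 .$$

We have

$$P(3)=4\alpha,\quad P(5)=16\alpha-10,\quad P(-1)=4\alpha-4,\quad P(-\tfrac15)=\tfrac{36\alpha-16}{25}.$$

So $P$ has a root $s\in[3,5]$ if $\alpha\le\frac12$, and a root $s\in[-1,-\frac15]$ if $\alpha\ge\frac12$. The function $\sigma$ omits $s$, since otherwise $A_\alpha$ would have a nonzero fixed point in the disc.

Thus $\sigma/s$ omits $0$ and $1$ and has modulus at most $5$ at the origin. By Schottky's theorem, such functions are uniformly bounded on $|w|\le\frac12$. Hence $|\sigma|\le C$ there, with $C$ absolute. By Schwarz's lemma, $|\mathcal L_F|\le\frac14$ on $|w|\le c:=1/(8C+8)$.

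Since $(w-u)'=\mathcal L_F$, on this disc we have $|w-u|\le|w|/4$ and $|u|\le5|w|/4$. Therefore

$$|A_\beta(w)|\le|w-u|+\frac12\,\frac{|\mathcal L_F|}{1-|\mathcal L_F|}\,|u|\le\frac{11}{24}|w|,$$

which gives $r_F(\beta)\ge c$.

(ii) Put $b=a-1$ and $e=(1,0)$. For $\varepsilon>0$ let

$$F(x,y)=\big(x,\ (1-\varepsilon x)y+y^3-x^2/\varepsilon-bx^3\big).$$

Consider a point $(x,0)$ with $D=1-\varepsilon x\ne0$. There the first row of $\mathcal L_F$ vanishes and its last diagonal entry is $-\varepsilon x/D\neq1$, so the point lies in $\mathbb D_0$. Also $u=(x,u_2)$, where

$$u_2=\frac{x^2/\varepsilon+2bx^3}{D},\qquad(\mathcal L_Fu)_2=-\frac{2\,(x^2/\varepsilon+3bx^3+\varepsilon xu_2)}{D}.$$

Hence $A_\alpha(x,0)=(0,Y_\alpha(x))$ with

$$Y_\alpha(x)=\frac{(b-\alpha)x^3+\varepsilon xu_2-\alpha\varepsilon x\,(3bx^3+\varepsilon xu_2)}{D}.$$

As $\varepsilon\to0$, this tends to $(a-\alpha)x^3$ locally uniformly in $x$.

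The line $x=0$ is invariant, and on it the method is the scalar one for $y+y^3$, independently of $\varepsilon$. Since $Y_a\to0$, Lemma 2.1 shows that $r_{F,e}(a)\to\infty$.

For small $\varepsilon$, Hurwitz's theorem gives a point $x$ with $|x|\le2|a-\beta|^{-1/3}$ and $Y_\beta(x)=i$. As $(0,i)$ is another zero of $F$, we get $r_{F,e}(\beta)\le2|a-\beta|^{-1/3}$. Lemma 2.2 completes the proof. □

## 4. Remarks and Numerical Examples

**REMARK 4.1.** Chebyshev's method can be run without inverting $I-\mathcal L_F$. This can only enlarge its convergence ball, so the lower bounds above for $\beta=0$ remain valid for it. In particular, for holomorphic operators its radius is always at least $41\%$ of the mean radius of the family.

**REMARK 4.2.** Finitely many parameters give no bound of the type in Theorem 3.4. For instance, let $p$ vanish exactly at the five values $0,\frac14,\frac12,\frac34,1$ tabulated in [11], and normalize it by $p(\beta)=1$ at some other $\beta\in[0,1]$. For any $K$, Lemmas 3.3(i) and 2.2 give a system with $r_F\ge K$ at all five values and $r_F(\beta)\le1$. So both endpoint methods can be arbitrarily better than an intermediate one.

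**EXAMPLE 4.3.** Let $a=(2+\sqrt2)/4$. With indices modulo $3$, the system (8) used in Theorem 3.5(iii) has the six components

$$q_j-\xi_j^2,\qquad x_{j+1}-\frac1a\,q_j\xi_j-\Big(1-\frac1a\Big)x_j^3,\qquad\text{where }\ \xi_j=x_j-\Big(2-\frac1a\Big)q_{j-1}x_{j-1}.$$

One step sends $\iota_j(z)$ to $\iota_{j+1}\big((1-\alpha/a)z^3\big)$. Table 1 lists $r_{F,e}=\lim_{\eta\to0}r_{F_\eta}$ for this system and for the system of Lemma 3.3(ii) with $m=\frac12$. The entries are rounded values of the exact formulas.

TABLE 1. Limiting radii of two extremal families

| $\alpha$ | six unknowns | twelve unknowns, $m=1/2$ |
|---|---|---|
| 0 | 1.0000 | 1.0000 |
| 0.25 | 1.1892 | 1.0000 |
| 0.5 | 1.5538 | 1.0000 |
| 0.75 | 2.8710 | 0.5176 |
| 1 | 2.4142 | 0.4142 |

On $[0,1]$, the first function has minimum $1$ and mean $1+\sqrt2$. The second equals $1$ on half of the interval and falls to $\kappa(\frac12)=\sqrt2-1$, as far as Theorem 3.4(ii) permits.

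**EXAMPLE 4.4.** Theorem 3.4 does not extend to real operators, even under a global Kantorovich-type condition. On $\mathbb R^4$ let

$$G(x,q,y,z)=(x,\ q-x^2,\ y+xq-x^3,\ z-x^3).$$

By triangularity, $G'$ and $I-\mathcal L_G$ are invertible everywhere. At $(x,0,0,0)$ we find $\mathcal L_G^3=0$ and

$$u=(x,x^2,x^3,2x^3),\quad\mathcal L_Gu=(0,-2x^2,-2x^3,-6x^3),\quad\mathcal L_G^2u=(0,0,-2x^3,0).$$

The first iterate is therefore $(0,0,\alpha x^3,x^3)$. At that point $u=w$ and $\mathcal L_G=0$, so the second iterate is $0$.

Let $0<\varepsilon<\frac12$ and $w^*=(0,0,0,1)$. Put $F=G-\phi\,w^*$, where $\phi$ is smooth, is supported in $B(w^*,\varepsilon)$, and satisfies $\phi(w^*)=1$. Then $F''$ is globally Lipschitz and $F(w^*)=0$.

For $\alpha\ge2\varepsilon$ the orbits above miss the support of $\phi$, so $r_{F,e}(\alpha)=\infty$ for $e=(1,0,0,0)$. For $\alpha=0$ the point $e$ is sent to the zero $w^*$, so $r_{F,e}(0)\le1$. For any $K$, the real version of Lemma 2.2 now gives an operator with Lipschitz second derivative whose radius is at least $K$ on $[2\varepsilon,1]$ and at most $1$ at $\alpha=0$.

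## 5. Conclusions

For holomorphic operators with a regular zero, the true radius of the continuation method is governed by a logarithmic potential in the parameter, and polynomial systems approximate every such potential. This gives the best possible bounds for the radius at one parameter in terms of the others, for the mean gain from varying the parameter, and for the proportion of parameters that achieve a given gain. We have not determined the best constant in one unknown, nor whether fewer than twelve and six unknowns suffice in Theorem 3.5(ii) and (iii).
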